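# Maximum Quadratic Assignment on the Hypercube and Other Sparse Regular Graphs: Tight Approximability under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic assignment problem (QAP) in which one coefficient matrix is the adjacency matrix of the hypercube with $n=2^d$ vertices. For the maximization problem with nonnegative weights, we give a randomized polynomial-time algorithm of ratio $\varepsilon d$ for every fixed $\varepsilon>0$ and all large $d$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we show that ratio $o(d)$ is impossible, even when the other matrix describes a graph that contains a spanning hypercube.

The hardness proof uses no geometry of the hypercube. It applies to every efficiently constructible family of regular graphs with polynomially spaced sizes and unbounded degree $\Delta=n^{o(1)}$. Under Gap-ETH it excludes ratio $o(\Delta)$, whereas one matching gives ratio $\Delta+1$. For minimization, under the same assumptions, every polynomial-time lower bound is trivial on some 0/1 instances whose optimum is almost the largest possible cost.

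**Keywords:** Quadratic Assignment Problem (QAP), Hypercube, Approximation Algorithm, Hardness of Approximation, Lower Bound

## 1. INTRODUCTION

The quadratic assignment problem asks for a permutation matrix $X$ that optimizes $\mathrm{Tr}(XAX^TB)$. In this paper $A$ is symmetric and nonnegative with zero diagonal, and $B$ is the adjacency matrix of a graph on $[n]=\{1,\dots,n\}$. We call this graph the *host* and denote it by $B$ as well. Up to a factor of two, the objective is

$$w(\pi)=\sum_{pp'\in E(B)}a_{\pi(p)\pi(p')},\tag{1}$$

where $\pi$ is a permutation of $[n]$. We write Min-QAP and Max-QAP for the two directions of optimization. An algorithm for Max-QAP has *ratio* $r$ if the expected weight of its output is at least $\mathrm{OPT}/r$.

The host of main interest is the hypercube $Q_d$, with $n=2^d$. It arises when $n$ messages are given binary indices for transmission over a channel that rarely flips a bit. If $a_{ij}$ is the distortion caused by confusing $i$ with $j$, then (1) measures the distortion due to single errors [17, 19]. Max-QAP with a 0/1 matrix $A$ is the mapping problem of parallel computing [2], where as many communicating tasks as possible should be placed on adjacent processors.

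Mittelmann, Peng and Wu [17] used the geometry of $Q_d$ to derive integer programs and linear relaxations for this QAP. They suggested that structured hosts should allow better models and algorithms than general ones. We ask how much such structure can improve the worst-case guarantee of a polynomial-time method.

We first recall what is known. The general Min-QAP has no constant-factor approximation unless P = NP [20]. The general Max-QAP has an algorithm of ratio $O(\sqrt n)$, and none of ratio $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms [13]. For binary constraint satisfaction, hardness proportional to the degree is known [12]. These reductions choose the underlying graph themselves, so they do not determine the approximability for a prescribed host. For $Q_d$, exact embedding is NP-complete [5] and a matching gives ratio $O(d)$. We know of no earlier superconstant hardness factor for Max-QAP with this host.

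A much studied host is a $k$-clique together with isolated vertices, which gives the densest $k$-subgraph problem. Manurangsi [14] proved almost polynomial hardness for it under the Exponential Time Hypothesis (ETH), improving on [3]. For algorithms with running time $f(k)n^{O(1)}$, ratio $k^{o(1)}$ is excluded under Gap-ETH in [4]. Ratio $o(k)$ is excluded in [16] under a strengthened planted clique hypothesis, which is an average-case assumption.

Our main contribution is a hardness theorem in which the host is prescribed (Theorem 5.2). Take any efficiently constructible family of hosts with polynomially spaced sizes and maximum degree $n^{o(1)}$, and assume randomized Gap-ETH. Then for every polynomial time bound there is a constant $\kappa$ such that no algorithm within that bound distinguishes the following two cases for an $n$-vertex graph $G$:

- $G$ contains a copy of the entire host;
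- every common subgraph of $G$ and the host has at most $\kappa$ edges per vertex.

For regular hosts of unbounded degree $\Delta$, this excludes ratio $o(\Delta)$. For the hypercube we also obtain ratio $\varepsilon d$ for every fixed $\varepsilon>0$, so the threshold is determined. Under randomized ETH alone, the hardness factor for the hypercube is $d/(\log d)^{O(1)}$. As a by-product, the $o(k)$ bound for densest $k$-subgraph follows from randomized Gap-ETH.

The reduction starts from birthday repetition [1] in the form used by Manurangsi [14], where vertices are partial assignments and edges express consistency. Lemma 3.3 adapts the counting of literals in his analysis of bicliques. Random subsampling of his graph appears in [4]. We add two steps. A fingerprint argument, in the spirit of [11], excludes all subgraphs of large constant minimum degree that can lie over the host, where [4, 14] treat bicliques. A random identification of vertices then turns a satisfying assignment into a spanning copy of the host.

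The paper is organized as follows. Section 2 gives the algorithms. Section 3 states the complexity assumptions and proves a lemma on random partial assignments. Section 4 contains the reduction, and Section 5 its consequences. Section 6 closes with some remarks.

## 2. APPROXIMATION ALGORITHMS FOR QAPS ASSOCIATED WITH THE HYPERCUBE

We begin with a standard observation. The simplest relaxation in [17], written for maximization, is

$$\max\Big\{\sum_{i<j}a_{ij}z_{ij}:\ z_{ii}=0,\ \ z_{ij}=z_{ji}\in[0,1],\ \ \sum_j z_{ij}=d\Big\}.\tag{2}$$

**Proposition 2.1** *For hosts of maximum degree $\Delta$, Max-QAP has a polynomial-time algorithm of ratio $\Delta+1$. For $Q_d$, the value of (2) lies between $\mathrm{OPT}$ and $(d+1)\mathrm{OPT}$.*

**Proof:** Let $\nu$ be the size of a maximum matching of $B$. By Vizing's theorem [21], $E(B)$ is a union of $\Delta+1$ matchings. Hence $A$ has a matching with at most $\nu$ edges and weight at least $\mathrm{OPT}/(\Delta+1)$. Compute the heaviest matching with at most $\nu$ edges and place it on a maximum matching of $B$.

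Every labeling of $Q_d$ is feasible for (2). Conversely, let $z$ be feasible. The sum of $z$ over the pairs in a nonempty set $S$ is at most

$$\min\Big\{\frac{d|S|}2,\binom{|S|}2\Big\}\le\frac{(d+1)(|S|-1)}2 .$$

So $z/(d+1)$ satisfies the degree and odd-set inequalities, which describe the matching polytope [8]. Any matching can be placed on a perfect matching of $Q_d$. q.e.d.

Replacing single edges by subcubes improves the ratio by any constant factor.

**Theorem 2.2** *For every fixed $k\ge1$, Max-QAP on $Q_d$ with $d\ge k$ has a randomized polynomial-time algorithm of ratio $8d/k$.*

**Proof:** For an injection $\varphi:V(Q_k)\to[n]$, let $w(\varphi)$ be the total weight of the images of the edges of $Q_k$. Solve the linear program

$$\Lambda=\max\Big\{\sum_\varphi w(\varphi)y_\varphi:\ y\ge0,\ \ \sum_{\varphi:\,v\in\mathrm{im}\,\varphi}y_\varphi=1\ \text{ for all }v\in[n]\Big\},$$

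which has at most $n^{2^k}$ variables. The $k$ heaviest directions of an optimal labeling split $Q_d$ into $N=n/2^k$ subcubes. Therefore $\Lambda\ge(k/d)\mathrm{OPT}$.

Every feasible $y$ has total mass $N$. Draw $m=\lceil N/4\rceil$ injections independently from $y/N$, where $y$ is optimal, and place them on $m$ disjoint subcubes. Delete all occurrences of every element that is used more than once, and complete the labeling arbitrarily.

One draw uses a given element with probability $1/N$. Conditionally on one draw, each of its edges therefore loses an endpoint with probability at most $2(m-1)/N\le1/2$. The expected weight is at least $m\Lambda/(2N)\ge\Lambda/8$. q.e.d.

## 3. RANDOM VIEWS OF A FORMULA

In this section we prepare the problem from which we reduce. Decision algorithms may be randomized with bounded error, and both hypotheses below refer to such algorithms.

ETH [10] states that, for some $\beta>0$, satisfiability of 3CNF formulas on $M$ variables cannot be decided in time $O(2^{\beta M})$. Gap-ETH [7, 15] makes the same statement about formulas with $O(M)$ clauses, where the task is to distinguish satisfiable formulas from those in which every assignment falsifies at least a fixed positive fraction of the clauses.

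**Definition 3.1** *Let $\Phi$ be a 3CNF formula on $M$ variables. A set of literals is* forbidden *if it is a complementary pair, or if it consists of the negations of the literals of a clause. A set of literals is* valid *if it contains no forbidden set. The formula is* $\eta$-far *if every valid set has at most $(1-\eta)M$ elements.*

The following restates known results.

**Proposition 3.2** *Consider the task of distinguishing satisfiable formulas from $\eta$-far formulas.*

*(a) Under Gap-ETH there are $\eta,\beta\in(0,1)$ for which it cannot be done in time $O(2^{\beta M})$.*

*(b) Under ETH there are $\eta\in(0,1)$ and $c_0>0$ for which it cannot be done in time $O(2^{M/(\ln M)^{c_0}})$.*

**Proof:** The expander replacement of [18] has linear size, preserves satisfiability, and keeps a constant gap. After it, each variable occurs in at least one and at most $D$ clauses, for a constant $D$. In particular there are at least $M/3$ clauses.

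Suppose that every assignment falsifies at least a fraction $\varepsilon$ of them. A valid set of size $M-j$ extends to an assignment that falsifies at most $Dj$ clauses. So the formula is $\eta$-far with $\eta=\varepsilon/(3D)$, and (a) follows.

By the sparsification lemma [10], ETH excludes time $2^{o(m)}$ for formulas with $m$ clauses. Dinur's PCP theorem [6] converts such a formula in polynomial time into a constant-gap instance of size $m(\log m)^{O(1)}$. The preceding argument now gives (b). q.e.d.

Fix $0<\theta\le1/2$. A *view* is a random set $X$ that contains each of the $2M$ literals independently with probability $\theta$. If $\Phi$ has a satisfying assignment, then $X$ consists only of its true literals with probability

$$\mu=(1-\theta)^M.$$

Put $\gamma=\eta\theta^2/12$. Call a set $U$ of literals *small* if $|U|\le(1+\gamma)M$, and *large* otherwise. We write $\neg U$ for the set of negations of the members of $U$.

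**Lemma 3.3** *Let $\Phi$ be $\eta$-far.*

*(a) If $U$ is small, then $\Pr[X\subseteq U\text{ and }X\text{ is valid}]\le\mu^{1+\gamma}$.*

*(b) If $U$ is large, then $\Pr[X\cap\neg U=\emptyset]\le\mu^{1+\gamma}$.*

**Proof:** The probability in (b) equals $(1-\theta)^{|U|}$, which proves that part.

For (a), take a maximal family of disjoint forbidden subsets of $U$, and let $t$ be its size. Removing these subsets leaves a valid set, so $3t\ge|U|-(1-\eta)M$. A valid view contains none of them. By independence, the probability is at most

$$(1-\theta)^{2M-|U|}(1-\theta^3)^t.$$

Since $1-\theta\ge e^{-2\theta}$, we have $1-\theta^3\le(1-\theta)^{\theta^2/2}$. The bound is thus at most $(1-\theta)^s$, where

$$s=2M-|U|+\frac{\theta^2}6\big(|U|-(1-\eta)M\big).$$

This expression decreases with $|U|$. At $|U|=(1+\gamma)M$ it is at least $(1-\gamma+\eta\theta^2/6)M=(1+\gamma)M$. q.e.d.

## 4. A GRAPH MODEL FOR AN ARBITRARY HOST

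In this section we encode a formula as a graph with the same number of vertices as a given host. Subgraphs need not be induced.

**Definition 4.1** *A graph $G$ is* $\kappa$-sparse relative to $B$ *if every graph $H$ that is isomorphic both to a subgraph of $B$ and to a subgraph of $G$ satisfies $|E(H)|\le\kappa|V(H)|$.*

**Theorem 4.2** *There are an absolute constant $C$ and a randomized algorithm with the following properties. The input is a 3CNF formula $\Phi$ on $M$ variables and a graph $B$ on $[n]$ of maximum degree $\Delta\ge1$, where $\ln n\le M$. In time $O((nM)^C)$ the algorithm outputs a graph $G$ on $[n]$. The following hold with probability $1-o(1)$ as $n\to\infty$, uniformly in the input.*

*(a) If $\Phi$ is satisfiable, then $G$ contains a copy of $B$.*

*(b) If $\Phi$ is $\eta$-far, and $\kappa=C\big(M/(\eta\ln n)\big)^5$ satisfies $(\Delta\ln n)^\kappa\le n$, then $G$ is $\kappa$-sparse relative to $B$.*

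We first describe the algorithm, assuming that $\ln n\ge40$. Choose $\theta$ and then $\lambda$, both integer powers of $1/2$, so that

$$\frac{\ln n}{40}\le\theta M\le\frac{\ln n}{20},\qquad 3\ln n\le n\lambda\mu\le6\ln n,\tag{3}$$

where $\mu=(1-\theta)^M$. Then $\theta\le1/20$ and $n^{-1/10}\le\mu\le n^{-1/40}$.

Call $(p,v)\in[n]^2$ a *slot*. It represents the option of placing vertex $v$ of $G$ at position $p$ of the host. Each slot is *active* with probability $\lambda$ and receives a view. All these choices are independent. Two views are *compatible* if both are valid and neither contains the negation of a literal of the other.

Distinct vertices $v,v'$ are adjacent in $G$ if, for some edge $pp'$ of $B$, the slots $(p,v)$ and $(p',v')$ are active and have compatible views. This construction takes polynomial time.

**Proof of Theorem 4.2(a):** Fix a satisfying assignment. Call a slot *good* if it is active and its view consists of true literals. The good slots form a random bipartite graph on $[n]$ and $[n]$, with independent edges of probability $\lambda\mu\ge3\ln n/n$. Such a graph has a perfect matching with probability $1-o(1)$ [9].

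Write this matching as $p\mapsto\pi(p)$. Any two good slots have compatible views, so $\pi$ sends every edge of $B$ to an edge of $G$. q.e.d.

For the rest of the section we work under the assumptions of (b). Set

$$\gamma=\frac{\eta\theta^2}{12},\qquad\delta=\frac\gamma{40},\qquad b=\Big\lceil\frac4{\theta\delta}\Big\rceil,\qquad a=\Big\lceil\frac{16b}\gamma\Big\rceil.$$

We have $b/\delta=O(\eta^{-2}\theta^{-5})$ and $1/\theta\le40M/\ln n$. So we can fix $C$ large enough that $\kappa\ge32b/\delta\ge6a$. We then have

$$\mu^\gamma\le n^{-\delta},\qquad 200\,\Delta^{2b+2}\ln n\le(\Delta\ln n)^{4b}\le n^{\delta/4}.\tag{4}$$

The first lemma says that any $b$ valid active slots around a position cover many literals.

**Lemma 4.3** *With probability at least $1-1/n$, the following holds for every position $p$. If $b$ distinct active slots have valid views, and their positions are neighbors of $p$ in $B$, then the union of their views is large.*

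**Proof:** There are $n$ choices of $p$ and at most $(\Delta n)^b$ choices of slots. By (3), there are at most $4^M\le n^{1/\theta}$ small sets. Lemma 3.3(a), with (3) and (4), bounds the failure probability by

$$n^{1+1/\theta}\big(\Delta n\lambda\mu^{1+\gamma}\big)^b\le n^{1+1/\theta-\delta b/2}\le n^{1-1/\theta}\le\frac1n .$$

q.e.d.

To treat all labelings together, let $P$ be the graph on $[n]^2$ in which $(p,x)$ and $(p',x')$ are adjacent when both $pp'$ and $xx'$ are edges of $B$. We call its vertices *nodes*. Its maximum degree is $\Delta^2$.

A permutation $\pi$ associates the slot $(p,\pi(x))$ with the node $(p,x)$. Distinct nodes receive distinct slots. Let $L_\pi$ be the subgraph of $P$ that keeps the nodes with active slots, and keeps an edge between two such nodes when their views are compatible. Then $\pi$ sends an edge $xx'$ of $B$ to an edge of $G$ exactly when $L_\pi$ has an edge of the form $\{(p,x),(p',x')\}$.

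We shall use a standard counting fact. Consider a graph of maximum degree at most $D$, where $D\ge1$, and a fixed vertex set $R$.

> At most $(eD)^m$ sets $Z\supseteq R$ of size $m$ have the property that every component of the subgraph induced by $Z$ meets $R$. $\qquad(*)$

Indeed, explore $Z$ by breadth-first search from $R$, allowing $D$ steps for each vertex. The set is determined by which of the $mD$ steps discover a new vertex, and $\binom{mD}{m-|R|}\le(eD)^m$.

The next lemma limits the density that can be gained when several slots share one vertex of $G$.

**Lemma 4.4** *With probability $1-O(1/n)$, the following holds for every $\pi$ and every connected vertex set $Y$ of $B$ with $|Y|\ge2$. If $Z\subseteq[n]\times Y$ is a set of nodes of $L_\pi$, and each node of $Z$ has a $P$-neighbor in $Z$, then $|Z|<6|Y|$.*

**Proof:** Fix $h=|Y|\ge2$ and $m=|Z|\ge6h$. By $(*)$ there are at most $n(e\Delta)^h$ choices of $Y$. There are at most $n^h$ choices for the restriction of $\pi$ to $Y$.

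The set $Z$ induces at most $m/2$ components in $P$. A set containing one root from each component can be chosen in at most

$$\sum_{j\le m/2}\frac{(nh)^j}{j!}\le n^{m/2}e^h$$

ways. Given the roots, $(*)$ leaves at most $(e\Delta^2)^m$ choices of $Z$. Its $m$ slots are all active with probability $\lambda^m$.

Since $\lambda\le6n^{-9/10}\ln n$, the probability of a violation with these $h$ and $m$ is at most

$$n^{1+h}\big(e^3\Delta^3n^{1/2}\lambda\big)^m\le n^{1+h}\big(n^{\delta/4-2/5}\big)^m\le n^{1+h-m/3},$$

where we used (4). The sum over $h\ge2$ and $m\ge6h$ is $O(1/n)$. q.e.d.

We now come to the main step. In a subgraph of large minimum degree, the views on a small fraction of the nodes force almost every other view into a set of probability at most $\mu^{1+\gamma}$. Each position has only about $\mu^{-1}\ln n$ active slots, which is too few to meet these requirements.

**Lemma 4.5** *With probability $1-O(1/n)$, no $L_\pi$ has a nonempty subgraph of minimum degree at least $a$.*

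**Proof:** Suppose that the conclusion of Lemma 4.3 holds and that such a subgraph $J$ exists. We may take $J$ connected. Let $Z$ be its node set, and let $m=|Z|>a$.

Choose $F\subseteq Z$ by including each node independently with probability $\gamma/8$. For a fixed node, the number of its $J$-neighbors in $F$ is binomial with mean at least $2b$. By Chebyshev's inequality, this number is less than $b$ with probability at most $2/b\le\gamma/8$. Hence, for some $F$, the set $W$ of nodes outside $F$ with at least $b$ neighbors in $F$ satisfies

$$|W|\ge(1-\gamma/4)m.$$

For each $u\in W$, choose a set $N_u\subseteq F$ of $b$ of its $J$-neighbors. Let $U_u$ be the union of their views. We obtain the following two properties:

- **C1** The slots of all nodes of $Z$ are active.
- **C2** For each $u\in W$, the set $U_u$ is large and the view of $u$ is disjoint from $\neg U_u$.

Here largeness follows from Lemma 4.3, and disjointness from compatibility.

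We now bound the probability that any configuration of this form satisfies C1 and C2. A configuration of size $m$ is specified by:

- a connected set $Z$ of $P$, in at most $n^2(e\Delta^2)^m$ ways by $(*)$;
- the values of $\pi$ on the second coordinates occurring in $Z$, in at most $n^m$ ways;
- a set $W\subseteq Z$ of size at least $(1-\gamma/4)m$, in at most $2^m$ ways;
- for each $u\in W$, a set $N_u\subseteq Z\setminus W$ of $b$ neighbors in $P$, in at most $\Delta^{2bm}$ ways altogether.

Fix these data. Property C1 has probability $\lambda^m$ and is independent of the views. Reveal the views on $Z\setminus W$. They determine every $U_u$, and the views on $W$ remain independent. By Lemma 3.3(b), property C2 has probability at most

$$\mu^{(1+\gamma)|W|}\le\mu^{(1+\gamma/2)m}.$$

Using (3) and (4), the total probability is at most

$$n^2\sum_{m>a}\big(2e\Delta^{2b+2}\,n\lambda\,\mu^{1+\gamma/2}\big)^m\le n^2\sum_{m>a}n^{-\delta m/4}.$$

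We have $n^{\delta/4}\ge2$ by (4), and $\delta a\ge\delta b\ge80$. So the last expression is at most $2n^{-18}$. Adding the failure probability of Lemma 4.3 completes the proof. q.e.d.

**Proof of Theorem 4.2(b):** Assume the conclusions of Lemmas 4.4 and 4.5. Suppose that a subgraph $H$ of $B$ has $h$ vertices and more than $6ah$ edges, and is isomorphic to a subgraph of $G$. Passing to a component, we may assume that $H$ is connected. Extend its embedding into $G$ to a permutation $\pi$.

For each edge $xx'$ of $H$, choose one edge $\{(p,x),(p',x')\}$ of $L_\pi$. The chosen edges are distinct. Their endpoints form a set $Z\subseteq[n]\times V(H)$, and Lemma 4.4 gives $|Z|<6h$. Thus $L_\pi$ has more than $a|Z|$ edges inside $Z$.

Repeatedly deleting nodes of degree at most $a$ cannot remove all these edges. It therefore leaves a nonempty subgraph of minimum degree greater than $a$, contrary to Lemma 4.5. Since $6a\le\kappa$, the graph $G$ is $\kappa$-sparse relative to $B$. q.e.d.

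## 5. HARDNESS OF APPROXIMATION AND LIMITS OF RELAXATIONS

To apply the reduction, we must be able to find a host of roughly a prescribed size.

**Definition 5.1** *A* host family *is a sequence of graphs $B_1,B_2,\dots$, each with at least one edge, whose numbers of vertices satisfy $n_j<n_{j+1}\le n_j^2$, and such that $B_j$ can be constructed in time polynomial in $n_j$.*

The hypercubes form a host family. For any family, let $\mathrm{Gap}(\kappa)$ be the following problem. Given a graph $G$ on $n_j$ vertices, distinguish the case that $G$ contains a copy of $B_j$ from the case that $G$ is $\kappa$-sparse relative to $B_j$. We omit the index $j$ when no confusion can arise.

**Theorem 5.2** *Fix a host family of maximum degree $\Delta$.*

*(a) Assume Gap-ETH and $\Delta=n^{o(1)}$. Let $c\ge1$ be any constant such that the hosts can be constructed in time $O(n^c)$. There is a constant $\kappa$, depending only on $c$, such that $\mathrm{Gap}(\kappa)$ cannot be solved in time $O(n^c)$.*

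*(b) Assume ETH. There is an absolute constant $c_1$ such that, if $\Delta\le n^{1/(\ln\ln n)^{c_1}}$ for all large $n$, then $\mathrm{Gap}\big((\ln\ln n)^{c_1}\big)$ cannot be solved in polynomial time.*

**Proof:** For (a), take $\eta$ and $\beta$ from Proposition 3.2(a), and put

$$c'=c+C+1,\qquad\kappa=C\Big(\frac{4c'}{\beta\eta}\Big)^5 .$$

Suppose that $\mathrm{Gap}(\kappa)$ can be solved in time $O(n^c)$. Given a formula on $M$ variables, with $M$ large, construct the hosts in order until $\ln n\ge\beta M/(4c')$. Definition 5.1 gives $\ln n\le\beta M/(2c')\le M$.

Apply Theorem 4.2. Its sparsity parameter is at most the constant $\kappa$, and $(\Delta\ln n)^\kappa=n^{o(1)}\le n$. Solving $\mathrm{Gap}(\kappa)$ on the output therefore distinguishes satisfiable formulas from $\eta$-far ones, with bounded error. The total time is

$$O(n^{c'}M^C)=O(e^{\beta M/2}M^C)=O(2^{\beta M}),$$

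which contradicts Proposition 3.2(a).

For (b), take $\eta$ and $c_0$ from Proposition 3.2(b), and stop at the first host with $\ln n\ge M/(\ln M)^{c_0+1}$. The sparsity parameter of Theorem 4.2 is then $O((\ln\ln n)^{5c_0+5})$. With $c_1=5c_0+6$, the degree condition of that theorem holds for large $M$. A polynomial-time algorithm would give total time $2^{O(M/(\ln M)^{c_0+1})}$, which contradicts Proposition 3.2(b). q.e.d.

We can now match the algorithms of Section 2.

**Theorem 5.3** *Assume Gap-ETH, and fix a family of $\Delta$-regular hosts with $\Delta\to\infty$ and $\Delta=n^{o(1)}$. Then Max-QAP has no polynomial-time algorithm of ratio $o(\Delta)$, even for adjacency matrices of graphs that contain the host. Moreover, no polynomial-time upper bound is always within a factor $o(\Delta)$ of the optimum. In particular, ratio $o(d)$ is impossible on $Q_d$.*

*Under ETH, Max-QAP on $Q_d$ has no polynomial-time algorithm of ratio $d/(\ln d)^{c_1+1}$.*

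**Proof:** Let $A$ be the adjacency matrix of $G$. If $G$ contains the host, then $\mathrm{OPT}=n\Delta/2$. If $G$ is $\kappa$-sparse relative to the host, then $\mathrm{OPT}\le\kappa n$.

An algorithm of ratio $r$ outputs weight at least $\mathrm{OPT}/(2r)$ with probability at least $1/(2r)$, because its output never exceeds $\mathrm{OPT}$. Run it $O(n)$ times and keep the best result. This solves $\mathrm{Gap}(\kappa)$ whenever $\Delta/(4r)>\kappa$.

The exponent of the running time does not depend on $\kappa$. So $r=o(\Delta)$ contradicts Theorem 5.2(a). An upper bound within a factor $o(\Delta)$ separates the same two cases by comparison with $n\Delta/2$. The last claim follows in the same way from Theorem 5.2(b), since $\ln\ln n\le\ln d$. q.e.d.

Thus, under Gap-ETH, the worst-case ratio of the elementary relaxation (2) has the best order of growth that a polynomial-time bound can have. For minimization, the fact that $G$ contains the whole host in the satisfiable case gives a stronger conclusion.

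**Corollary 5.4** *Assume Gap-ETH and take a host family as in Theorem 5.3. Let $L$ be a lower bound for Min-QAP that is computable in deterministic polynomial time. There is a constant $\kappa$ such that, for infinitely many hosts $B$ in the family, some 0/1 matrix $A$ satisfies*

$$L(A)\le0\qquad\text{and}\qquad\min_\pi w(\pi)\ge\Big(1-\frac{2\kappa}\Delta\Big)|E(B)|.$$

**Proof:** Let $A$ be the adjacency matrix of the complement of $G$. If $G$ contains $B$, the optimum is zero, so $L(A)\le0$. If $G$ is $\kappa$-sparse relative to $B$, the optimum is at least $|E(B)|-\kappa n$. Choose $\kappa$ from Theorem 5.2(a) according to the running time of $L$. If $L$ were positive on all sufficiently large instances of the second kind, it would solve $\mathrm{Gap}(\kappa)$. q.e.d.

The freedom to choose the host also lets us treat index assignment without discarding multiple errors. Let $n=2^d$ equiprobable messages be sent over a binary symmetric channel with bit error rate $q$. The *normalized distortion* of an assignment is its expected distortion conditioned on at least one bit error.

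**Corollary 5.5** *Assume Gap-ETH and fix $0<\varepsilon<1/2$. Let $q=q(d)\in(0,1/2]$ be rational, computable in time polynomial in $n$, and tending to zero. For 0/1 distortion matrices, no polynomial-time algorithm distinguishes minimum normalized distortion at most $\varepsilon$ from minimum normalized distortion at least $1-\varepsilon$.*

**Proof:** Let the host join two words when their Hamming distance lies between $1$ and $t=\lceil d\sqrt q+\sqrt d\,\rceil$. Since $t=o(d)$, its degree is $n^{o(1)}$. Take the adjacency matrix of the complement of $G$ as the distortion matrix.

Condition on at least one error. The expected number of errors is at most $1+qd$, so more than $t$ errors occur with probability $o(1)$. If $G$ contains the host, some assignment therefore has normalized distortion $o(1)$.

The $d$ single errors are the likeliest nonzero patterns, so each nonzero pattern has conditional probability at most $1/d$. Each unordered pair of words thus has conditional probability at most $2/(nd)$. If $G$ is $\kappa$-sparse relative to the host, every assignment has normalized distortion at least $1-2\kappa/d-o(1)$. Now apply Theorem 5.2(a). q.e.d.

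Finally, we obtain the conclusion of [16] on densest $k$-subgraph from a worst-case assumption.

**Corollary 5.6** *Under Gap-ETH, densest $k$-subgraph has no algorithm of ratio $o(k)$ with running time $f(k)n^{O(1)}$, for any function $f$.*

**Proof:** Suppose that an algorithm has ratio $r(k)=o(k)$ and running time $f(k)n^c$, where $c\ge2$. Take the constant $\kappa$ of Theorem 5.2(a) for this $c$. Fix $k$ with $\binom k2/(2r(k))>\kappa k$, and let the hosts consist of a $k$-clique and isolated vertices.

A graph that is $\kappa$-sparse relative to such a host has at most $\kappa k$ edges on any $k$ vertices. As in Theorem 5.3, a constant number of runs solves $\mathrm{Gap}(\kappa)$ in time $O(n^c)$, a contradiction. q.e.d.

## 6. CONCLUSIONS

Assuming randomized Gap-ETH, we have determined the polynomial-time approximability of Max-QAP on the hypercube. Every ratio $\varepsilon d$ is attainable for large $d$, and no ratio $o(d)$ is. For every family of regular hosts of unbounded degree $n^{o(1)}$, the structure of the host cannot improve the order of the guarantee given by a single matching. In this degree range, constant ratios are confined to hosts of bounded degree.

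Several questions remain. Under ETH alone, our bounds for the hypercube differ by a power of $\log d$. Our algorithm of ratio $d/k$ takes time $n^{2^{O(k)}}$, while the proof of Theorem 5.2 forces only an exponent of order $k^{1/5}$. It would be interesting to find the true dependence on $k$.

Our hard instances use general 0/1 matrices $A$. They do not exclude good bounds for particular distortion matrices, such as those tested in [17]. They do show that, under Gap-ETH, an asymptotically better polynomial-time guarantee must use structure in $A$ as well as in the host.
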